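# Spectral Attention Needs Three Tokens per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectrum-aware attention (SAA) of Eigenformer filters the Laplacian spectrum and then applies a function to each entry of the result. Its output is a symmetric matrix, so it has a spectrum of its own. We ask what a network can compute when each layer diagonalizes the attention scores of the previous layer. The answer depends on the number of tokens that represent a node. With one token, iterated SAA is strictly stronger than networks that diagonalize only the Laplacian. Attaching a leaf to every node makes it strictly stronger again. Attaching a path of two edges gives a third strict increase and reaches exactly 3-WL, and longer paths add nothing. The two-token lower bound comes from the quaternions and survives the addition of arbitrary orthogonally equivariant maps of a single matrix. For every number of tokens, we also characterize by excluded minors the patterns that can be counted under all edge labelings.

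## 1 Introduction

Many Graph Transformers obtain their structural information from one eigendecomposition, computed before the first layer. Models that use it through eigenspace projections are well understood. They are strictly weaker than the 3-WL test (Zhang et al., 2024b), and the patterns they count are known (Gai et al., 2025). Networks that multiply arbitrary pairs of hidden matrices reach 3-WL (Maron et al., 2019). Throughout, 3-WL means the test that is also called 2-FWL.

Eigenformer (Garg, 2024) belongs to the first group, but its attention has an unusual form. A head sends the Laplacian to a matrix of scores using just two scalar functions, one acting on eigenvalues and one on entries. The input and the output are both real symmetric matrices, so the head can be composed with itself. Garg suggests edge propagation as a possible improvement, and this composition provides it with no new kind of layer. His implementation already takes cubic time per layer, the same order as a dense eigendecomposition.

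One might expect the composition to reach 3-WL, since a spectral filter can square a matrix. Whether it does depends on something that carries no information about the graph: the number of tokens per node.

**Main contributions:**

- We show that the plain iteration of one head is as expressive as any network built from entrywise maps, pooling and spectral filters of symmetric matrices (Proposition 1).
- We prove that one, two and three tokens per node give strictly increasing power on unlabeled graphs, and that three or more give exactly 3-WL (Proposition 2).
- We find the excluded minors for counting edge-labeled patterns at each level (Proposition 3). We also find the least size of an unlabeled pattern of treewidth two that one token cannot count (Proposition 4).

## 2 Theoretical Motivations

Graphs are finite, simple and undirected. Input graphs have $N$ nodes, none of them isolated. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\Sigma(X)$ for the sum of the entries of $X$.

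### 2.1 The score matrix and its spectrum

For a symmetric matrix $S$ with orthonormal eigenpairs $(\lambda_r,u_r)$, let

$$\mathrm{SAA}_{\phi_1,\phi_2}(S)[i,j]=\phi_1\Big(\sum_r u_r[i]\,u_r[j]\,\phi_2(\lambda_r)\Big).$$

The inner sum is an entry of the matrix function $\phi_2(S)$, so it does not depend on the eigenbasis. Eigenformer always takes $S=L_{norm}=I-D^{-1/2}AD^{-1/2}$. We study *iterated SAA*:

$$S_0=L_{norm},\qquad S_{l+1}=\mathrm{SAA}_{\phi_1^l,\phi_2^l}(S_l).\tag{1}$$

### 2.2 Products from spectral filters

Squaring symmetric matrices yields the Jordan product and the symmetrized triple product:

$$S\star S':=SS'+S'S=(S+S')^2-S^2-S'^2,\tag{2}$$

$$2(S_1S_2S_3+S_3S_2S_1)=S_1\star(S_2\star S_3)+S_3\star(S_2\star S_1)-S_2\star(S_1\star S_3).\tag{3}$$

Block matrices yield more. For symmetric $S$ and arbitrary $X,Y$, the top right blocks of

$$\begin{pmatrix}S&X\\X^\top&0\end{pmatrix}^2\qquad\text{and}\qquad\begin{pmatrix}0&X&0\\X^\top&0&Y\\0&Y^\top&0\end{pmatrix}^2\tag{4}$$

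are $SX$ and $XY$. The recovery of an ordinary product from $3\times3$ Hermitian matrices is the idea behind the coordinatization theorem for Jordan algebras (Jacobson, 1968).

For $2\times2$ matrices there is an obstruction. If $a,b$ are real and $q$ is a quaternion, then

$$\begin{pmatrix}a&q\\\bar q&b\end{pmatrix}^2=\begin{pmatrix}a^2+|q|^2&(a+b)q\\(a+b)\bar q&b^2+|q|^2\end{pmatrix}.\tag{5}$$

This formula is respected by the reflection $\mathbf k\mapsto-\mathbf k$, which changes the sign of $\mathbf{ijk}$. We will realize this reflection on undirected graphs in such a way that entrywise maps cannot detect it either.

## 3 Model Architecture

### 3.1 Tokens and spectral programs

Let $\mathcal G^{(k)}$ be obtained from $\mathcal G$ by attaching a path with $k-1$ new nodes to every node. Running (1) on $\mathcal G^{(k)}$ uses $k$ tokens per node.

Our lower bounds hold for a more permissive model. A *$k$-token program* starts by storing $I$ and $A$. On edge-labeled graphs, it stores the adjacency matrix $A_\ell$ of each label. It then performs finitely many steps of the following kinds, all of which store $N\times N$ matrices.

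1. **Entrywise step:** store $f(X_1[i,j],\dots,X_r[i,j])$, for stored $X_1,\dots,X_r$ and any function $f$.
2. **Transposition:** store $X^\top$.
3. **Pooling:** store $XJ$.
4. **Spectral step:** assemble a $kN\times kN$ matrix $X$ from stored blocks, and store the blocks of $\phi\big((X+X^\top)/2\big)$, for any $\phi:\mathbb R\to\mathbb R$.

A program, or the iteration (1), *separates* two graphs if one of its matrices has different entry sums on them. We write $\mathsf S_k$ for the class of $k$-token programs, and $\mathsf S_0$ for the one-token programs that diagonalize only $L_{norm}$. The notation $\mathsf S\prec\mathsf S'$ means that $\mathsf S'$ separates every pair that $\mathsf S$ does, and at least one more.

**Note:** A node feature $x$ can be stored as $x\mathbf 1^\top$. Thus $\mathsf S_0$ contains Eigenformer on constant input features, at any depth and width, including softmax, feature attention and degree scaling. It also simulates the eigenspace projection networks of Zhang et al. (2024b) for $L_{norm}$. Two tokens allow filters on the singular values of a non-symmetric matrix. They also allow filters of complex Hermitian matrices, such as magnetic Laplacians.

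**Proposition 1.** *Let $k\ge1$. A $k$-token program separates two unlabeled graphs $\mathcal G,\mathcal G'$ if and only if iterated SAA separates $\mathcal G^{(k)},\mathcal G'^{(k)}$ for some two-layer ReLU networks $\phi_1^l,\phi_2^l$.*

*Proof:* For $k=1$, both models carry the information of a color refinement on unordered pairs. For larger $k$, the attached paths let a program move matrices between blocks. See Appendix A.1.

Extra heads, residual connections and feature attention therefore add no separating power to (1).

### 3.2 The token hierarchy

Call a map $\Phi:\mathbb R^{N\times N}\to\mathbb R^{N\times N}$ *orthogonally equivariant* if $\Phi(QXQ^\top)=Q\Phi(X)Q^\top$ for every $X$ and every orthogonal $Q$. Examples are the exponential, the pseudoinverse and the positive polar factor of a non-symmetric matrix. No continuity is assumed.

**Proposition 2.**

1. *$\mathsf S_0\prec\mathsf S_1\prec\mathsf S_2\prec\mathsf S_3$. Each gap is witnessed by a pair of connected unlabeled Cayley graphs.*
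2. *For every $k\ge3$, $\mathsf S_k$ separates exactly the pairs of unlabeled graphs that 3-WL separates.*
3. *Two-token programs fail on the pair witnessing $\mathsf S_2\prec\mathsf S_3$ even if they may also store $\Phi(X)$, for any stored $X$ and any orthogonally equivariant $\Phi$.*

*Proof:* Part 2 follows from (4). For each gap we construct a space of matrices and a sign change on it. The sign change commutes with every step of the weaker model but alters a quantity that the stronger model computes. See Appendices A.2–A.4.

The first gap appears after a single extra eigendecomposition: one SAA score matrix has different spectra on the two graphs. Part 3 shows that the last gap is not specific to eigendecompositions. Entrywise maps and pooling, combined with any orthogonally equivariant operations on one $N\times N$ matrix at a time, fall short of 3-WL.

## 4 Counting Results

A model *counts* a pattern if any two graphs that it does not separate admit equally many homomorphisms from the pattern. For edge-labeled patterns, homomorphisms must preserve labels. We use the following graphs:

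- The *diamond* is $K_4$ minus an edge.
- The *banner* is a 4-cycle with a pendant edge.
- The *sun* is a triangle with a further triangle glued along each side.
- The *fan* is a five-node path together with a node adjacent to all five.

**Labeled patterns:** Each level has an exact description.

**Proposition 3.** *Let $F$ be a simple graph and $k\ge1$. Then $\mathsf S_k$ counts $F$ under every edge labeling if and only if $F$ has none of the minors listed for $k$ in Table 1.*

| Tokens per node | Excluded minors |
|---|---|
| $1$ | $C_5$, diamond, banner |
| $2$ | $K_4$, sun |
| $\ge3$ | $K_4$ |

*Table 1: Obstructions to counting edge-labeled patterns.*

*Proof:* See Appendix A.5.

The last row is the familiar condition of treewidth at most two (Dvořák, 2010; Dell et al., 2018). The first row shows that no number of eigendecompositions lets one token count five-membered rings with five prescribed edge types.

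**Unlabeled patterns:** Without labels, one token counts more shapes. For instance, it counts homomorphisms from every cycle.

**Proposition 4.** *$\mathsf S_1$ counts every unlabeled pattern of treewidth at most two with at most five nodes. It does not count the six-node fan: there are two 22-regular graphs on 64 nodes that it does not separate and whose fan counts differ by $2^{15}$.*

*Proof:* See Appendix A.6.

The fan count is the number of four-step walks inside the neighborhood of a node, summed over all nodes. Message passing within one-hop neighborhoods therefore separates this pair.

**Limitations:** These are statements about exact arithmetic. They give no useful bounds on width or precision, and we ran no experiments. The pair for the last gap has $2^{21}$ nodes, which we did not try to minimize. We do not classify all countable unlabeled patterns.

## 5 Related Work

**Networks with a fixed spectrum:** Zhang et al. (2024b) bound a broad family of basis-invariant spectral architectures by eigenspace projection networks. Gai et al. (2025) characterize spectral invariant networks by homomorphism counts. Both works concern the spectrum of an input matrix, which is our level $\mathsf S_0$.

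**Matrix languages and counting:** Maron et al. (2019) and Geerts (2021) connect unrestricted matrix products with 3-WL, and part 2 of Proposition 2 is a direct consequence. Zhang et al. (2024a) describe the patterns counted by several intermediate architectures. Their Local 2-GNN multiplies by $A$ on either side, and our two-token counting algorithm is close in spirit to their strong nested ear decompositions. Our lower bound must also handle multiplication by every symmetric matrix that the network can compute.

**Jordan schemes:** The refinement in Appendix A.1 is the Jordan stabilization of Cameron (2003). Qian and Morris (2026) show that a multiset variant of 2-FWL refines spectral decompositions, which is related to one direction of Proposition 1.

The closest earlier result is that of Muzychuk, Reichard and Klin (2019). They construct edge-colored structures whose Jordan closure is smaller than their symmetrized coherent closure. The existence of a gap between one token and 3-WL on colored structures should thus be credited to them. Hanaki and Yoshikawa (2025) give further Jordan schemes related to quaternions and octonions. Anticommuting matrices are a classical source of Jordan algebras, and changing one sign to obtain a hard pair goes back to Cai, Fürer and Immerman (1992).

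We know of no earlier treatment of the two-token level, of the lower bound for arbitrary equivariant maps, or of the classifications in Propositions 3 and 4 for these models.

## 6 Conclusion

Feeding SAA its own output produces exactly three levels of expressive power above the fixed Laplacian spectrum. One token per node gives symmetrized products, two give products with one symmetric factor, and three give all products. Depth cannot make up for a missing token. The full power of 3-WL is reached by attaching a two-edge path to each node and iterating a single head.

## A Proofs

On a fixed pair of graphs, each function in a program is evaluated at finitely many points. By interpolation, we may replace it by one polynomial that is valid for both graphs. Likewise, a function of one variable may be replaced exactly by a two-layer ReLU network.

### A.1 Proposition 1

**Case 1: $k=1$.** Iterated SAA is a one-token program, so only the converse needs proof. Let $c_0(i,j)$ record whether $i,j$ are equal, adjacent or neither. Define

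$$c_{l+1}(i,j)=\Big(c_l(i,j),\ \big\{\!\!\big\{\,\{\!\!\{c_l(i,m),c_l(m,j)\}\!\!\}: m\text{ a node}\,\big\}\!\!\big\}\Big).$$

These colors are symmetric in $i,j$ and have two further properties. First, $c_{l+1}(i,j)$ determines the unordered pair $c_l(i,i),c_l(j,j)$, since these are the only diagonal colors in its multiset. Second, if the entries of $S,S'$ are functions of $c_l$, then those of $S\star S'$ are functions of $c_{l+1}$.

We claim that each stored matrix has the form

$$X[i,j]=f\big(c_l(i,i),c_l(j,j),c_l(i,j)\big),$$

with the same $l$ and $f$ on both graphs. This holds initially and is preserved by entrywise steps and transposition. For pooling, $c_{l+2}(i,i)$ determines $c_l(i,i)$ and the multiset of colors $c_{l+1}(i,m)$. By the first property, it determines the row sum. For a spectral step, $M=(X+X^\top)/2$ is a function of $c_{l+1}$ by the first property. By the second, each power $M^{t+1}=\frac12M\star M^t$ is a function of a later color, and hence so is each polynomial in $M$. This proves the claim.

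Next, (1) can produce any prescribed function of $c_l$ as $S_{l+1}$. For $l=0$, take $\phi_2^0(\lambda)=\lambda$. The entries of $L_{norm}$ are $1$, negative or $0$ according to $c_0$, so a suitable $\phi_1^0$ exists. For the inductive step, arrange that $S_{l+1}[i,j]=\theta_{c_l(i,j)}$ with algebraically independent reals $\theta_c$. The filter $\lambda+\lambda^2$ gives the entries

$$\theta_{c_l(i,j)}+\sum_m\theta_{c_l(i,m)}\theta_{c_l(m,j)}.$$

These determine $c_{l+1}(i,j)$, so the next $\phi_1$ can output any function of that color.

In particular, if a stored matrix $X$ separates the graphs, then (1) can produce $X+X^\top$, which also separates them.

**Case 2: $k\ge2$.** By Case 1, it suffices to show that one-token programs on $\mathcal G^{(k)}$ and $k$-token programs on $\mathcal G$ simulate each other. Split $\mathcal G^{(k)}$ into levels $1,\dots,k$, with $\mathcal G$ at level 1. A $k$-token program simulates a one-token program by storing all $k^2$ blocks of each matrix.

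Conversely, level $k$ is the set of nodes of degree one. Each earlier level consists of the not yet identified neighbors of the next level. A one-token program can therefore compute the level indicators and set any chosen blocks to zero.

From the identity and adjacency matrices it thus obtains $Y=\Pi\otimes I$, for every transposition $\Pi$ of consecutive levels. By (3) it can form $YMY$ for symmetric $M$, so it can permute the levels of a symmetric matrix arbitrarily.

Let $e_{ab}$ be the $k\times k$ matrix units, and represent $X$ by

$$\widehat X=e_{12}\otimes X+e_{21}\otimes X^\top .$$

The matrix $\widehat I$ is part of the adjacency matrix. For symmetric $S$ we have $(e_{11}\otimes S)\star\widehat I=\widehat S$, which provides $\widehat A$. In the other direction, the $(1,1)$ block of $\widehat X\star\widehat I$ is $X+X^\top$.

With permutations of levels, these identities let us assemble any symmetric block matrix from represented matrices. After filtering, they let us recover representations of its blocks. Transposition of $X$ exchanges levels 1 and 2. For entrywise steps and pooling, apply the same step to the representations, keep block $(1,2)$, and add the transpose. Finally, $\Sigma(\widehat X)=2\Sigma(X)$. ∎

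### A.2 Certificates

A *$k$-certificate* is a linear space $\mathcal B$ of $N\times N$ matrices with a linear map $\tau:\mathcal B\to\mathbb R^{N\times N}$ satisfying two conditions.

- **(C1)** $\mathcal B$ contains $I,J$ and is closed under $\circ$, transposition and $X\mapsto XJ$. The map $\tau$ fixes $I,J$ and commutes with these operations.
- **(C2)** If $M$ is a symmetric $k\times k$ block matrix with blocks in $\mathcal B$, then so is $M^2$, and $\tau(M^2)=\tau(M)^2$. Here $\tau$ acts blockwise.

Since $(XJ)^\top J=\Sigma(X)J$, condition (C1) implies that $\tau$ preserves entry sums. It also preserves traces, as $\operatorname{tr}X=\Sigma(I\circ X)$.

**Lemma 1.** *If a $k$-certificate maps each input matrix of $\mathcal G$ to the corresponding input matrix of $\mathcal G'$, then $\mathsf S_k$ does not separate the two graphs.*

*Proof.* We show by induction that whenever a program stores $X$ on $\mathcal G$, we have $X\in\mathcal B$ and it stores $\tau X$ on $\mathcal G'$. Take all functions to be polynomials. Then (C1) handles the first three kinds of step. By (C2) and (2), the symmetric block matrices over $\mathcal B$ are closed under $\star$, and $\tau$ respects this product. Hence $\tau(M^t)=\tau(M)^t$ for all $t$, which handles spectral steps. ∎

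**Lemma 2.** *Let $\mathcal R$ be the algebra of translation-invariant real matrices indexed by $W=\mathbb F_2^d$. If $(\mathcal B,\tau)$ is a $k$-certificate, so is $(\mathcal B\otimes\mathcal R,\tau\otimes\mathrm{id})$.*

*Proof.* Condition (C1) holds factor by factor. The algebra $\mathcal R$ is spanned by the mutually orthogonal symmetric projections onto the characters of $W$. With respect to products and transposition, $\mathcal B\otimes\mathcal R$ is therefore a direct sum of copies of $\mathcal B$. Condition (C2) holds in each copy. ∎

### A.3 Constructions

**Notation:** Let $V,Z$ be finite vector spaces over $\mathbb F_2$, and let $\beta:V\times V\to Z$ be bilinear. Then $\Gamma=V\times Z$ is a group under

$$(v,z)(v',z')=(v+v',\,z+z'+\beta(v,v')).$$

For a *position* $v\in V$ and a *character* $\chi$ in the dual space $Z^*$, define a matrix indexed by $\Gamma$:

$$E_{v,\chi}[g,h]=\begin{cases}(-1)^{\chi(z)}&\text{if }g^{-1}h=(v,z)\text{ for some }z,\\0&\text{otherwise.}\end{cases}$$

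These matrices are linearly independent. Put $q_\chi(v)=\chi\beta(v,v)$. Orthogonality of characters and the identity $(v,z)^{-1}=(v,z+\beta(v,v))$ give

$$\begin{aligned}E_{v,\chi}\circ E_{v',\chi'}&=\delta_{vv'}\,E_{v,\chi+\chi'},\\ E_{v,\chi}E_{v',\chi'}&=\delta_{\chi\chi'}\,|Z|\,(-1)^{\chi\beta(v,v')}E_{v+v',\chi},\\ E_{v,\chi}^\top&=(-1)^{q_\chi(v)}E_{v,\chi}.\end{aligned}\tag{6}$$

In particular, $E_{v,\chi}$ and $E_{v',\chi}$ anticommute exactly when $q_\chi(v)+q_\chi(v')+q_\chi(v+v')=1$. We also have

$$I=|Z|^{-1}\sum_\chi E_{0,\chi},\qquad J=\sum_vE_{v,0},\qquad \operatorname{tr}E_{v,\chi}=|\Gamma|\,\delta_{v0}.$$

The *$\chi$-part* of a linear combination is the sum of its terms with character $\chi$. Products and transposes are computed separately in each part.

In every construction, $\mathcal B$ is spanned by all $E_{v,0}$, all $E_{0,\chi}$, and some listed matrices. The map $\tau$ negates some listed matrices and fixes the other spanning matrices. By (6), condition (C1) holds provided that, at each position, the characters present form a subspace on which the signs of $\tau$ are multiplicative.

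**Anticommuting seeds.** Suppose the listed matrices, called *seeds*, are symmetric, have distinct nonzero positions and have nonzero characters. Suppose also that distinct seeds with the same character anticommute, and that $\tau$ negates one seed. Then $(\mathcal B,\tau)$ is a 1-certificate.

Indeed, (C1) holds because a nonzero position carries at most one nonzero character. The $0$-parts form an algebra fixed by $\tau$. For $\chi\ne0$, a $\chi$-part has the form $cE_{0,\chi}+K$, where $K=\sum_vc_vE_{v,\chi}$ is a combination of seeds. Its square is

$$|Z|\Big(\big(c^2+\textstyle\sum_vc_v^2\big)E_{0,\chi}+2cK\Big),$$

which gives (C2). The next two constructions are of this kind.

**Construction 1 (pentagon).** Let $V=\mathbb F_2^4$, $Z=\mathbb F_2$ and $\beta(v,v')=\sum_{a>b}v_av'_b$. The five seeds have the nonzero character $\chi$. Their positions are the four unit vectors and $(1,1,1,1)$.

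For a vector of Hamming weight $r$, we have $q_\chi=\binom r2 \bmod 2$. This is $0$ at the five positions. It is $1$ at the sum of any two of them, which has weight 2 or 3. So the seeds are symmetric and anticommute. Let $\tau$ negate the last seed.

**Construction 2 (diamond).** Let $V$ have basis $x,y_1,y_2,w$, and let $Z^*$ have basis $\chi_1,\chi_2$. In these coordinates, put $\chi_a\beta(v,v')=v_x(v'_x+v'_{y_a})$. The seeds are

$$P_a=E_{y_a,\chi_a},\qquad Q_a=E_{x+y_a,\chi_a}\quad(a=1,2),\qquad E_{x,\chi_1+\chi_2}.$$

By (6) they are symmetric, and $P_aQ_a=-Q_aP_a=4E_{x,\chi_a}$. Let $\tau$ negate the last seed.

**Construction 3 (sun).** Let $V$ have basis $x_1,x_2,y_1,y_2,y_3$, and put $x_3=x_1+x_2$. Let $Z^*$ have basis $\psi,\chi_1,\chi_2,\chi_3$. For $a=1,2,3$, list the three seeds

$$E_{y_a,\chi_a},\qquad E_{x_a+y_a,\chi_a},\qquad E_{x_a,\psi+\chi_a},$$

and also list $E_{x_a,\chi_a}$ and $E_{x_a,\psi}$. Let $\tau$ negate exactly $E_{x_3,\psi+\chi_3}$ and $E_{x_3,\psi}$.

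At position $x_a$, the characters form the subspace $\langle\psi,\chi_a\rangle$ and the signs are multiplicative. Every other nonzero position carries at most one nonzero character. Thus (C1) holds for every $\beta$.

For the characters $\chi_a$, $\psi+\chi_a$ and $\psi$, the positions present form the subspaces $\langle x_a,y_a\rangle$, $\langle x_a\rangle$ and $\langle x_1,x_2\rangle$. The signs are multiplicative on all but the last of these. The remaining nonzero characters occur only at position $0$. Consequently:

$$\mathcal B\text{ is an algebra, and }\tau\text{ respects products in every part except the }\psi\text{-part.}\tag{7}$$

The $\psi$-part has the unit $e=E_{0,\psi}/16$ and the further basis elements $K_a=E_{x_a,\psi}/16$. By (6),

$$(E_{y_a,\chi_a}E_{x_a+y_a,\chi_a})\circ E_{x_a,\psi+\chi_a}=\pm256K_a,\qquad K_1K_2K_3=\pm e,\qquad\operatorname{tr}e=32.\tag{8}$$

We use two choices of $\beta$. The *abelian version* has $\beta=0$.

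For the *quaternion version*, let $\xi_1,\xi_2,\eta_1,\eta_2,\eta_3$ be the coordinates of $v$, and set $\xi_3=\xi_1$, so that $\xi_a(x_a)=1$ for all $a$. With primes denoting the coordinates of $v'$, put

$$\psi\beta(v,v')=\xi_1\xi_1'+\xi_1\xi_2'+\xi_2\xi_2',\qquad\chi_a\beta(v,v')=\xi_a(\xi_a'+\eta_a').$$

Then $q_\psi(x_a)=q_{\chi_a}(x_a)=1$ and $q_{\chi_a}(y_a)=q_{\chi_a}(x_a+y_a)=0$. Hence all nine seeds are symmetric. The $K_a$ are antisymmetric, anticommute and square to $-e$.

The $\psi$-part is therefore the quaternion algebra, with transposition acting as conjugation. On it, $\tau$ negates one imaginary unit. Its symmetric elements are the real multiples of $e$, so a symmetric $2\times2$ block matrix over it has the form in (5). Thus (5) gives (C2) for $k=2$ in this part, and (7) gives it in all other parts. **The quaternion version is a 2-certificate.**

### A.4 Proposition 2

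The weak inclusions follow from the definitions, padding with zero blocks where needed. In each case below, the two graphs have adjacency matrices $A$ and $A'=\tau A$. We put $T=A\circ A^2$ and $T'=A'\circ A'^2$.

**(1) Case 1: $\mathsf S_0\prec\mathsf S_1$.** Use the abelian version of Construction 3, and let

$$A=\tfrac12\sum_{\text{seeds }E_{v,\chi}}(E_{v,0}+E_{v,\chi}).$$

Both graphs are 72-regular Cayley graphs on 512 nodes. They are connected, because the seed positions span $V$ and differences of generators span $\ker\chi_1+\ker\chi_2=Z$.

The matrix $A$ has no $\psi$-part, so $\tau(A^t)=A'^t$ for all $t$ by (7). Since $L_{norm}=I-A/72$, the induction of Lemma 1 applies to every program in $\mathsf S_0$. None separates the graphs.

Now $T'=\tau T$. The $\psi$-part of $T$ arises only from the terms $\frac12E_{x_a,\psi+\chi_a}$ of $A$ and $8E_{x_a,\chi_a}$ of $A^2$. It equals $64(K_1+K_2+K_3)$.

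Here the $K_a$ commute, square to $e$ and have trace zero. This part therefore contributes $6\cdot64^3\cdot32$ to $\operatorname{tr}T^3$, and the opposite amount to $\operatorname{tr}T'^3$. The other parts contribute equally, by (7). So $\mathsf S_1$ separates the graphs.

Moreover, $T$ is an entrywise function of $A^2+73A$, so it is the score matrix of a single SAA head.

**Case 2: $\mathsf S_1\prec\mathsf S_2$.** Use Construction 2, and let

$$A=\tfrac12\sum_{\text{seeds }E_{v,\chi}}(E_{v,0}+E_{v,\chi})+E_{w,0}+E_{w+y_1,0}+E_{w+y_2,0}.$$

Both graphs are 22-regular Cayley graphs on 64 nodes. They are connected, since their generators contain a coset of $Z$ and have positions spanning $V$. By Lemma 1, $\mathsf S_1$ does not separate them.

Fixing the images of the apex and of the middle path node shows that the fan count is $\Sigma\big(A\circ(TA)\circ(TA)\big)$. Two tokens compute it, by (4).

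Write $TA=S+C$, with $S=\frac12T\star A$ and $C=\frac12(TA-AT)$. The matrix $A\circ S\circ C$ is antisymmetric, so the fan count equals

$$\Sigma(A\circ S\circ S)+\Sigma(A\circ C\circ C).$$

One token computes the first term, so that term is the same on both graphs.

We compute the second term. By anticommutation, the terms of $A^2$ with nonzero character all have position $0$. The coefficient of $E_{y_a,0}$ in $A^2$ is $4(\frac12+2)=10$. It comes from the pairs of positions $\{x,x+y_a\}$ and $\{w,w+y_a\}$. The coefficient of $E_{x+y_a,0}$ is $2$, from the pair $\{x,y_a\}$.

Thus the $\chi_a$-parts of $T$ and $A$ are $5P_a+Q_a$ and $\frac12(P_a+Q_a)$. Their other parts commute. On both graphs,

$$C=\sum_{a=1}^2(P_aQ_a-Q_aP_a)=8(E_{x,\chi_1}+E_{x,\chi_2}),\qquad C\circ C=128(E_{x,0}+E_{x,\chi_1+\chi_2}).$$

At position $x$, the matrices $A$ and $A'$ equal $\frac12(E_{x,0}\pm E_{x,\chi_1+\chi_2})$. Hence

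$$\Sigma(A\circ C\circ C)=128\cdot64\cdot4=2^{15},\qquad\Sigma(A'\circ C\circ C)=0.$$

**Case 3: $\mathsf S_2\prec\mathsf S_3$.** Use the quaternion version of Construction 3. Let $B_1,\dots,B_{18}$ be the matrices $\frac12(E_{v,0}\pm E_{v,\chi})$ formed from the nine seeds. They are symmetric $0/1$ matrices with disjoint supports, zero diagonal and eight ones per row. The map $\tau$ exchanges two of them and fixes the rest.

Let $W=\mathbb F_2^{12}$, and choose $0/1$ matrices $R_\ell\in\mathcal R$ with $\ell$ ones per row. Put

$$A=I\otimes(J-I)+\sum_{\ell=1}^{18}B_\ell\otimes R_\ell,\qquad A'=(\tau\otimes\mathrm{id})A.$$

These are Cayley graphs on $\Gamma\times W$. They are connected, because each fiber $\{g\}\times W$ is a clique and $\sum_\ell B_\ell$ is a connected graph on $\Gamma$. By Lemmas 1 and 2, $\mathsf S_2$ does not separate them.

In either graph, a node has $8(1+\dots+18)=1368$ neighbors outside its fiber. Nodes in different fibers thus have at most $2736$ common neighbors. Nodes in the same fiber have at least $4094$. Thresholding $A^2$ therefore gives $I\otimes J$. Next,

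$$(I\otimes J)A=4095\,I\otimes J+\sum_\ell\ell\,B_\ell\otimes J .$$

Entrywise steps now give every $B_\ell\otimes J$, and hence $E\otimes J$ for every seed $E$. On the second graph, the same steps give $\tau E\otimes J$.

With three tokens, form the three expressions on the left of (8) from these matrices, multiply them and take the trace. By (8) the result is nonzero. It is linear in each seed, and exactly one seed is negated, so it has opposite signs on the two graphs.

**(2)** We use the following characterization (Geerts, 2021). Two graphs on $N$ nodes are 3-WL-equivalent if and only if every expression built from $I,J,A$ by linear combinations, transposition, entrywise products and matrix products has the same entry sum on both.

After interpolation, every matrix stored by a $k$-token program is such an expression. For $k\ge3$, every such expression can be computed, by (4).

**(3)** Consider the certificate of Case 3, and write $\tau$ for $\tau\otimes\mathrm{id}$. For every $X\in\mathcal B\otimes\mathcal R$ and every noncommutative polynomial $p$, we claim that

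$$\tau\big(p(X,X^\top)\big)=p\big(\tau X,(\tau X)^\top\big).\tag{9}$$

By (7) and the direct sum in Lemma 2, it suffices to check this for a quaternion $X=ce+K$ with $K$ imaginary. Then $X^\top=ce-K$ and $K^2=-|K|^2e$. So $p(X,X^\top)=ae+bK$, where $a,b$ depend only on $p$, $c$ and $|K|$. Since $\tau$ preserves $c$ and $|K|$, (9) follows.

The real form of Specht's theorem (Pearcy, 1962) states that two real matrices $X,Y$ are orthogonally similar if every word has the same trace on $(X,X^\top)$ as on $(Y,Y^\top)$. As $\tau$ preserves traces, (9) gives $\tau X=QXQ^\top$ for some orthogonal $Q$.

Let $\mathcal C$ be the algebra of matrices commuting with both $X$ and $X^\top$. It is closed under transposition, and it is spanned by its orthogonal members. Indeed, a symmetric member is a combination of $I$ and the reflections $I-2P$ in its spectral projections. An antisymmetric member $K$ is the derivative of $\exp(tK)$ at $t=0$.

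By equivariance, $\Phi(X)$ commutes with each orthogonal member of $\mathcal C$, and hence with all of $\mathcal C$. The double commutant theorem gives $\Phi(X)=p(X,X^\top)$ for some $p$. Thus $\Phi(X)\in\mathcal B\otimes\mathcal R$, and

$$\Phi(\tau X)=Q\,p(X,X^\top)\,Q^\top=p\big(\tau X,(\tau X)^\top\big)=\tau\,\Phi(X).$$

The induction of Lemma 1 therefore extends to the new step. ∎

### A.5 Proposition 3

For symmetric matrices $X_{uv}$ indexed by the edges of $F$, put

$$t_F(X)=\sum_{f:V(F)\to[N]}\ \prod_{uv\in E(F)}X_{uv}[f(u),f(v)].$$

If $X_{uv}$ is the adjacency matrix of the label of $uv$, this is the labeled homomorphism count.

**Necessity.** Call $F$ *$k$-obstructed* if some $k$-certificate contains symmetric matrices $X_{uv}$ with $t_F(X)\ne t_F(\tau X)$.

*If $F$ is $k$-obstructed, then $\mathsf S_k$ fails to count some labeling of $F$.* The symmetric members of $\mathcal B$ form an algebra under $\circ$ with unit $J$. They therefore have a basis of $0/1$ matrices $B_\ell$ with disjoint supports. By (C1), the $\tau B_\ell$ are also symmetric $0/1$ matrices with disjoint supports. By multilinearity, we may assume that each $X_{uv}$ is some $B_\ell$. This defines a labeling of $F$.

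Take $|W|\ge\max(2,|V(F)|)$. Consider the two labeled graphs with label matrices $B_\ell\otimes(J-I)$ and $\tau B_\ell\otimes(J-I)$. They are simple and have no isolated nodes. By Lemmas 1 and 2, $\mathsf S_k$ does not separate them. Their counts are $t_F(X)$ and $t_F(\tau X)$, each multiplied by the positive number of proper $|W|$-colorings of $F$.

*If a minor of $F$ is $k$-obstructed, then so is $F$.* Put $I$ on a spanning tree of each branch set. Put the given matrix on one representative of each edge of the minor, and put $J$ on all other edges. Both values of $t$ are then multiplied by the same power of $N$.

It remains to obstruct the graphs in Table 1. In the first four cases, we give a nonzero value of $t_F$ in which $\tau$ negates exactly one edge matrix and fixes the others.

- **$C_5$, $k=1$.** Put the five seeds of Construction 1 around the cycle. Their positions sum to zero, so their product has nonzero trace.
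- **Diamond, $k=1$.** In Construction 2, we have $\Sigma\big(E_{x,\chi_1+\chi_2}\circ(P_1Q_1)\circ(P_2Q_2)\big)=16\,\Sigma(E_{x,0})\ne0$.
- **Sun, $k=2$.** Use the nine seeds of the quaternion version. Put $E_{x_a,\psi+\chi_a}$ on side $a$ of the central triangle, and the other two seeds with index $a$ on the outer edges over that side. The value is nonzero by (8).
- **Banner, $k=1$.** The $2\times2$ block matrices over a 2-certificate form a 1-certificate. Apply this to the quaternion version, with the notation $\widehat X$ of A.1. Put $\widehat I,\widehat K_1,\widehat K_2,\widehat K_3$ around the cycle, starting at the node of degree three. Put $e_{11}\otimes I$ on the pendant edge. The value is $\operatorname{tr}(K_1^\top K_2K_3^\top)=\pm32$.
- **$K_4$, any $k$.** The $4\times4$ rook's graph and the Shrikhande graph are strongly regular with equal parameters. Sending the first adjacency matrix to the second, and fixing $I,J$, gives a $k$-certificate on the span of $I,A,J$. Only the first graph contains $K_4$.

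**Sufficiency.** Give each node of $F$ a weight function on the input nodes, initially $1$. Repeatedly choose an end block $B$ of $F$. Let its root $u$ be its cut node, or any node if $B$ is a whole component. Sum over the images of $B-u$, multiply the resulting function into the weight of $u$, and delete $B-u$.

When only isolated nodes remain, the count is the product of the sums of their weights. A block that is a single edge is eliminated by entrywise steps, transposition and pooling. We now treat larger blocks.

**Case 1: $k=1$.** There is no cycle of length five or more. A component containing a 4-cycle is that cycle, since a chord gives a diamond and an outside neighbor gives a banner. Its count is

$$\operatorname{tr}(S_1S_2S_3S_4)=\tfrac12\Sigma\big((S_1S_2S_3+S_3S_2S_1)\circ S_4\big),$$

which is computable by (3). In all other components, every block is an edge or a triangle.

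For a triangle with weights $f,g$ on its non-root nodes, we need

$$i\longmapsto\sum_{j,m}S_1[i,j]\,f(j)\,S_2[j,m]\,g(m)\,S_3[m,i].$$

Split the nodes according to the finitely many values of $(f,g)$ on the two input graphs. By linearity, we may assume that $f,g$ are the indicators of sets $U,U'$ that are equal or disjoint. Let $Q$ agree with $S_2$ on $U\times U'$ and vanish elsewhere. We need the diagonal of $S_1QS_3$.

If $U=U'$, then $Q$ is symmetric. The required diagonal is half that of $S_1QS_3+S_3QS_1$, so (3) applies.

If the sets are disjoint, let $S_1'$ be $S_1$ with the rows and columns in $U'$ set to zero. For $i\notin U'$ and $m\in U'$,

$$\big(S_1'\star(Q+Q^\top)\big)[i,m]=(S_1Q)[i,m].$$

Multiplying entrywise by $S_3$ and summing over $m\in U'$ gives the required value for $i\notin U'$. If $i\in U'$, then $i\notin U$, and we exchange the roles of $(S_1,U)$ and $(S_3,U')$.

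**Case 2: $k\ge3$.** A simple 2-connected graph without a $K_4$ minor has at least two nodes of degree two. Choose one, $m\ne u$, with neighbors $a,b$ and diagonal weight matrix $D_m$. Replace it by an edge $ab$ carrying $X_{am}D_mX_{mb}$, where reversing an edge transposes its matrix. If $ab$ was already an edge, merge the two matrices by $\circ$.

The new graph is a minor of the old one and is either 2-connected or a single edge. Repeating the step eliminates the block, and (4) supplies the products.

**Case 3: $k=2$.** We use the same reduction and mark edges as *light* or *heavy*. Original edges are light. Replacing two light edges in series gives a light edge. Every other series replacement, and every merge, gives a heavy edge.

The matrix of a light edge is a product of stored symmetric matrices. By (4), two tokens can therefore eliminate $m$ whenever at least one of its two edges is light.

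Each current edge $ab$ represents a subgraph of $F$ containing an $a$–$b$ path, and these subgraphs share only end nodes. If the edge is heavy, its subgraph has a triangle minor on $a$, $b$ and a third node. This holds when a merge occurs and is preserved by later steps.

Suppose the reduction is stuck at a 2-connected graph $B$. Then every node of degree two other than $u$ has two heavy edges. If $B$ is a cycle, all its edges are heavy. Contracting it to a triangle exhibits a sun minor of $F$.

Otherwise, take a node $m\ne u$ of degree two, with neighbors $a,b$. The connected graph $B-m$ contains a cycle. If it were a tree, its only leaves would be $a,b$, and $B$ would be a cycle.

By Menger's theorem, there are two paths from $m$ to this cycle that share only $m$. They begin with $ma$ and $mb$. Hence $B-m$ has a triangle minor on $a$, $b$ and a third node. Together with the heavy edges $ma$ and $mb$, this again gives a sun minor.

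Both cases contradict the hypothesis, so the reduction finishes. ∎

### A.6 Proposition 4

The 64-node pair and its fan counts were given in Case 2 of A.4.

For the positive statement, counts multiply over components, so we consider connected patterns. Those whose blocks are edges and triangles are covered by Proposition 3. Every other pattern has a block on four or five nodes. Table 2 lists all such graphs with at most five nodes and no $K_4$ minor, where $T=A\circ A^2$.

| Pattern | Matrix whose entry sum is the count |
|---|---|
| $C_4$ | $I\circ A^4$ |
| banner | $D\circ A^4$ |
| diamond | $T\circ A^2$ |
| diamond with a pendant edge at a node of degree 3 | $T\circ A^2\circ(AJ)$ |
| diamond with a pendant edge at a node of degree 2 | $T\circ(ADA)$ |
| $C_5$ | $I\circ A^5$ |
| $C_5$ with one chord | $T\circ A^3$ |
| $C_5$ with two non-crossing chords | $A\circ T^2$ |
| $K_{2,3}$ | $A^2\circ A^2\circ A^2$ |
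| $K_{1,1,3}$ | $T\circ A^2\circ A^2$ |

*Table 2: The remaining patterns on at most five nodes.*

Each matrix uses only entrywise steps, pooling, powers of symmetric matrices and the product $ADA$, which (3) supplies. So one token computes all of them. ∎
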